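# Index coding beyond additive encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

In index coding, a sender broadcasts one codeword to $n$ receivers. Each receiver wants one symbol of the input word and already knows the symbols of its neighbors in a graph $G$. Lubetzky and Stav showed that an optimal index code can be far shorter than the minrank of $G$ over every field. Their codes, however, have *additive* encoders: the codeword is a sum $\sum_j\varphi_j(x_j)$ in an abelian group. We ask whether such encoders, combined with arbitrary decoders, are always nearly optimal.

We show that they are not. For any $\varepsilon>0$ and sufficiently large $n$, we construct an explicit $n$-vertex graph with a binary index code of length at most $n^\varepsilon$, on which every zero-error additive code over an alphabet $\Sigma$ has length at least $n^{1-\varepsilon}\log_2|\Sigma|$. The group, the alphabet, the maps $\varphi_j$ and the decoders are unrestricted. For encoders that are linear in the input bits, the bound also holds with public randomness and error probability $1/3$.

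We also show that minrank does not control these codes. With binary inputs and non-linear decoders, a linear encoder over a field of characteristic $0$ or greater than $n$ can beat the minrank over every field by a factor of $n^{1-o(1)}$. Over $GF(p)$, the gain relative to the minrank over $GF(p)$ is only $O(p\log^2 n)$.

## 1 Introduction

Index coding, introduced by Birk and Kol [5], asks how much a broadcast can be shortened when its recipients already hold parts of the data.

**Definition 1 (index code).** *Let $G$ be a graph on $[n]$ and let $\Sigma$ be a finite alphabet. A sender holds $x\in\Sigma^n$. Receiver $R_i$ wants $x_i$ and knows the restriction $x|_{N(i)}$ of $x$ to the neighbors of $i$. An* index code *is a map $E$ on $\Sigma^n$ such that, for all $x$ and $i$, the pair $(E(x),x|_{N(i)})$ determines $x_i$. Its* length *is $\lceil\log_2|E(\Sigma^n)|\rceil$. The minimum length for $\Sigma=\{0,1\}$ is denoted by $\ell(G)$.*

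Bar-Yossef, Birk, Jayram and Kol [4] identified the optimal length of a linear code over $GF(2)$ as the minrank of $G$, and conjectured that it equals $\ell(G)$. Lubetzky and Stav [15] refuted this twice. First, they showed that a linear code over another field can be shorter by a factor of $n^{1-o(1)}$. Second, they gave graphs with $\ell(G)\le n^{o(1)}$ whose minrank over every field is at least $\sqrt n$. Even the second construction, though, needs no non-linearity at the sender.

**Example:** That graph has two parts, one with a short linear code over $GF(2)$ and one with a short linear code over $GF(3)$. Regard the two encoding matrices as integer matrices, and broadcast the results without reducing them. This multiplies the length by $O(\log n)$, and each receiver can reduce modulo 2 or 3 for itself. The new encoder consists of $n^{o(1)}$ linear functionals over $\mathbb Q$, although the minrank over $\mathbb Q$ is at least $\sqrt n$.

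One might therefore hope that the conjecture of [4] is nearly true, once linearity is required only of the encoder and is understood generously enough.

**Definition 2 (additive code).** *An encoder $E$ is* additive *if there are an abelian group $\Gamma$ and maps $\varphi_1,\ldots,\varphi_n:\Sigma\to\Gamma$ such that*
$$E(x)=\varphi_1(x_1)+\cdots+\varphi_n(x_n).$$
*It is* bit-linear *if, in addition, $\Sigma=\{0,1\}^t$ and $\varphi_j(x_j)=\sum_{s=1}^t x_{j,s}v_{j,s}$ for some $v_{j,s}\in\Gamma$.*

The group may be infinite. The sum is delivered in full, but the length counts only the values that it actually takes. Additive codes include scalar and vector linear codes over all fields and modules. They also include the codes obtained by splitting the graph or the messages among several such codes, and superpositions of arbitrary real codebooks. In particular, they include all the codes of [15].

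Bit-linear encoders are the *linear sketches* of streaming algorithms [13], where they are known to be essentially optimal for unrestricted turnstile streams [14]. Our question is whether index coding ever needs more than an additive encoder.

The earlier separations that we know of concern smaller classes. Dougherty, Freiling and Zeger [7] showed that linear codes over modules do not suffice for network coding. Index coding instances on which vector linear codes are suboptimal appear in [9, 17, 18]. Alon et al. [2] beat combinations of linear codes over several fields by a constant factor. The closest work is that of Blasiak, Kleinberg and Lubetzky [6]. Allowing several receivers to request the same message, they separated general codes from vector linear codes over every field by a factor of $n^\delta$, for some fixed $\delta>0$.

In these lower bounds each message ranges over a whole vector space or module, on which the encoder is a homomorphism. The example shows how much that assumption can matter. We are not aware of an earlier separation between additive and general index codes.

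### 1.1 Definitions, notations and background

All graphs are undirected. We write $U(i)$ for the set of non-neighbors of $i$ other than $i$. Logarithms and entropies are in base 2.

A matrix *represents* $G$ over a field $\mathbb F$ if its diagonal entries are non-zero and its $(i,j)$ entry vanishes for $j\in U(i)$. The least rank of such a matrix is $\mathrm{minrk}_{\mathbb F}(G)$, a parameter due to Haemers [11]. We write $\mathrm{minrk}_q$ when $\mathbb F=GF(q)$. By [15, Claims 2.5 and 2.6], every $n$-vertex graph satisfies
$$\mathrm{minrk}_{\mathbb F}(G)\cdot\mathrm{minrk}_{\mathbb F}(\overline G)\ge n,\qquad \mathrm{minrk}_p(G)\le e\cdot\mathrm{minrk}_{p^e}(G). \tag{1}$$

The *lexicographic product* $G\bullet G'$ has vertex set $V(G)\times V(G')$. Two vertices $(u,u')$ and $(w,w')$ are adjacent if $u\sim w$, or if $u=w$ and $u'\sim w'$. We write $G^{\bullet m}$ for the $m$-th power. As in [6, Theorem 2.2],
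$$\ell(G\bullet G')\le\ell(G)\,\ell(G'). \tag{2}$$
Indeed, encode each copy of $G'$, and apply the code for $G$ to each bit position of the resulting codewords. A receiver can compute the codewords of the copies adjacent to its own. It therefore recovers the codeword of its own copy, and then its bit.

### 1.2 New results

Sending the whole input is an additive code of length $\lceil n\log|\Sigma|\rceil$. Our main theorem shows that additive codes may be unable to do much better, even when a very short code exists.

**Theorem 1.1.** *For any $\varepsilon>0$ and any sufficiently large $n$, there is an explicit $n$-vertex graph $G$ such that:*

1. *For every finite alphabet $\Sigma$, every additive index code for $G$ has length at least $n^{1-\varepsilon}\log|\Sigma|$.*
2. *$\ell(G)\le n^\varepsilon$.*

Encoding each bit position separately turns the second item into a code of length at most $n^\varepsilon\lceil\log|\Sigma|\rceil$ over any alphabet. Thus the gap is $n^{1-o(1)}$ at all block lengths simultaneously.

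Definition 1 allows no decoding errors. For linear sketches this requirement can be dropped.

**Theorem 1.2.** *The graph in Theorem 1.1 can be chosen so that the following also holds for every $t$. Let $E$ be a random bit-linear encoder for $\Sigma=\{0,1\}^t$, chosen with public coins. Suppose that on every input, each receiver recovers each of its $t$ bits with probability at least $2/3$. Then the expected length of $E$ is at least $t\,n^{1-\varepsilon}$.*

We also examine what non-linear decoders achieve over a single field. The first statement sharpens the example above, and the second shows that the characteristic must be large.

**Proposition 1.3.** *For any $\varepsilon>0$ and any sufficiently large $n$, there are an $n$-vertex graph $G$ and a $0/1$ matrix $A$ with at most $n^\varepsilon$ rows such that:*

1. *$\mathrm{minrk}_{\mathbb F}(G)\ge n^{1-\varepsilon}$ for every field $\mathbb F$.*
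2. *Over every field of characteristic $0$ or greater than $n$, the map $x\mapsto Ax$ on $\{0,1\}^n$ is an index code for $G$.*

**Proposition 1.4.** *Let $p$ be a prime and let $G$ have $n\ge2$ vertices. If $A\in GF(p)^{L\times n}$ and the map $x\mapsto Ax$ on $\{0,1\}^n$ is an index code for $G$, then $\mathrm{minrk}_p(G)=O(pL\log^2n)$, with an absolute implied constant.*

In particular, the identification of optimal linear codes with minrank in [15, Remark 2.3] should be read as a statement about linear decoders, or about inputs ranging over the whole field.

### 1.3 Techniques

The first inequality in (1) turns a low-rank representation of $\overline G$ into a lower bound for linear codes over the same field. To treat all groups at once, we represent the complement over the integers, with ones on the diagonal.

A Frankl–Wilson graph [10] has a short code over $GF(p)$, and its complement has a low-rank integer representation whose diagonal is a power of $p$. These are polynomial representations of the kind used in [1, 15]. We take a lexicographic product of such graphs for many primes, and use Bézout's identity to make the diagonal 1. The use of lexicographic products to combine characteristics and amplify gaps comes from [6].

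The main difficulty is that a receiver in an additive code need not be able to cancel the symbols it does not know. It only tolerates them as noise, and might fail if that noise were multiplied by an integer. We replace dimension by the entropy of sums, and show that multiplying a sparse random part of the noise costs little entropy. We then apply this estimate along the levels of a lexicographic power, starting from a level chosen so that the costs do not accumulate.

### 1.4 Organization

Section 2 proves Theorems 1.1 and 1.2. Section 3 proves Propositions 1.3 and 1.4, and Section 4 lists open problems.

## 2 Outperforming additive index codes

### 2.1 Proof of Theorems 1.1 and 1.2

The following notion is our integer substitute for the minrank of the complement.

**Definition 3 (certificate).** *Let $F$ be a graph on $[\nu]$ and let $d$ be an integer. A $d$-*certificate of size *$\rho$ for $F$ is a pair of matrices $C\in\{0,\pm1\}^{\nu\times\rho}$ and $D\in\{0,1\}^{\rho\times\nu}$ such that $(CD)_{uu}=d$ for all $u$, and $(CD)_{uw}=0$ whenever $u\sim w$.*

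The first ingredient, proved in Subsection 2.2, is a graph with both a short code and a small 1-certificate.

**Proposition 2.1.** *For every integer $k\ge2$ there is an explicit graph $F$ on $\nu\ge2$ vertices that satisfies $\ell(F)\le\nu^{1/k}$ and has a 1-certificate of size $\rho$ with $2\rho^2\le\nu^{4/k}$.*

The second and main ingredient, proved in Subsection 2.3, is an entropy inequality.

**Proposition 2.2.** *Let $F$ be a graph on $\nu\ge2$ vertices with a 1-certificate of size $\rho$, and let $V$ be the vertex set of $F^{\bullet m}$. Let $(X_j)_{j\in V}$ be independent, finitely supported random variables in an abelian group. For $S\subseteq V$ put*
$$h(S)=\mathbb E_\sigma\, H\Big(\sum_{j\in S}\sigma_jX_j\Big),$$
*where $\sigma$ is uniform in $\{\pm1\}^V$ and the entropy is computed with $\sigma$ fixed. Then*
$$\sum_{i\in V}\big[h(U(i)\cup\{i\})-h(U(i))\big]\le c_\nu\,(2\rho^2)^m\,H\Big(\sum_{j\in V}X_j\Big),$$
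*where $c_\nu=2\nu^{\lceil\log\nu\rceil}$.*

To deduce the theorems, fix $k\ge2$ with $k>4/\varepsilon$ and take $F$ from Proposition 2.1. Given $n$, choose $m$ with $\nu^{m-1}<n\le\nu^m$, and let $G$ be the subgraph of $F^{\bullet m}$ induced on its first $n$ vertices. Setting the other bits to zero and using (2), we get
$$\ell(G)\le\nu^{m/k}\le(\nu n)^{1/k}\le n^\varepsilon$$
for large $n$.

Now let $E$ be an additive encoder for $G$, and let $x$ be uniform in $\Sigma^n$. Put $X_j=\varphi_j(x_j)$ for the vertices of $G$, and $X_j=0$ for the other vertices of $F^{\bullet m}$. The latter contribute nothing, so we may take the sets $U(i)$ in $G$. Write $\iota_i=h(U(i)\cup\{i\})-h(U(i))$. Proposition 2.2 gives
$$\sum_{i=1}^n\iota_i\le c_\nu(\nu n)^{4/k}\,H(E(x)). \tag{3}$$
By independence,
$$\iota_i=\mathbb E_\sigma\, I\Big(x_i\,;\sum_{j\in U(i)\cup\{i\}}\sigma_j\varphi_j(x_j)\Big).$$

Suppose that $E$ is an index code. We claim that for every $\sigma$, the signed sum in the last display determines $x_i$. Let $y$ and $y'$ be two words with the same signed sum. Exchange $y_j$ and $y'_j$ whenever $\sigma_j=-1$, and give both words the same symbols on $N(i)$. The resulting words have the same codeword and the same side information for $R_i$. They therefore agree at $i$, and so $y_i=y'_i$.

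Hence $\iota_i=\log|\Sigma|$ for all $i$. The length of $E$ is at least $H(E(x))$, so (3) proves Theorem 1.1 for large $n$. The threshold on $n$ depends only on $\varepsilon$.

For Theorem 1.2, fix the outcome $\omega$ of the coins. Complementing all bits of $x_j$ shows that $-X_j$ has the same distribution as a translate of $X_j$. Thus the signs do not affect any entropy, and $\iota_i=I(x_i;E(x)\mid x|_{N(i)})$. Average over $\omega$ and apply Fano's inequality to each bit. With $H_2$ denoting binary entropy, this gives
$$\mathbb E_\omega\,\iota_i\ge t\,(1-H_2(1/3))>0.08\,t.$$
Averaging (3) over $\omega$ completes the proof. ∎

### 2.2 Proof of Proposition 2.1

For a prime $p$ and an integer $q\ge2$, define a graph $F_p(q)$ as follows. Let $s=p^2-1$, and let $r$ be the least integer with $\binom rs\ge q$. The vertices are the lexicographically first $q$ subsets of $[r]$ of size $s$. Distinct sets $S,S'$ are adjacent if $|S\cap S'|\equiv-1\pmod p$.

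Let $M$ be the inclusion matrix whose rows are indexed by the sets $I\subseteq[r]$ with $|I|\le p-1$ and whose columns are indexed by the vertices. Thus $M_{I,S}=1$ if $I\subseteq S$, and $M_{I,S}=0$ otherwise. The number of rows is $O_p(r^{p-1})=O_p(q^{1/(p+1)})$.

**Claim 2.3.** *The map $x\mapsto Mx\bmod p$ is a binary index code for $F_p(q)$. Moreover, $F_p(q)$ has a $p^{p-1}$-certificate of size $O_p(q^{1/(p+1)})$.*

*Proof.* Modulo $p$, the number $\binom z{p-1}$ equals 1 when $z\equiv-1$, and equals 0 otherwise. The receiver at $S$ can therefore compute
$$\sum_{I\subseteq S,\ |I|=p-1}(Mx)_I=\sum_{S'}\binom{|S\cap S'|}{p-1}x_{S'}\equiv x_S+\sum_{S'\sim S}x_{S'}\pmod p,$$
and deduce $x_S$.

For the certificate, consider the polynomial
$$f(z)=\frac1{(p-1)!}\prod_{i=1}^{p-1}(z+1-ip).$$
It vanishes at $|S\cap S'|$ whenever $S\sim S'$, and $f(s)=p^{p-1}$.

It also takes integer values at integers. To see this, choose an integer $y$ with $py\equiv z+1\pmod{(p-1)!}$. The product is then congruent to $p^{p-1}\prod_{i=1}^{p-1}(y-i)$, which is divisible by $(p-1)!$.

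Consequently $f(z)=\sum_{i=0}^{p-1}c_i\binom zi$ with integers $c_i$ depending only on $p$, and
$$f(|S\cap S'|)=\sum_I c_{|I|}M_{I,S}M_{I,S'}.$$
Let $D$ contain $|c_{|I|}|$ copies of row $I$ of $M$, for each $I$. Obtain $C$ from $D^T$ by multiplying each column by the sign of the corresponding coefficient. ∎

Certificates can be combined in three ways.

**Observation 2.4.**

1. *Every graph on $q$ vertices has a 1-certificate of size $q$.*
2. *A $d$-certificate of size $\rho$ for $G$ and a $d'$-certificate of size $\rho'$ for $G'$ give a $dd'$-certificate of size $\rho\rho'$ for $G\bullet G'$.*
3. *A $d$-certificate of size $\rho$ and a $d'$-certificate of size $\rho'$ for the same graph give $(d\pm d')$-certificates of size $\rho+\rho'$.*

For the first item take identity matrices. For the second take Kronecker products, since on every edge of $G\bullet G'$ one of the two factors vanishes. For the third, place $C$ next to $\pm C'$ and $D$ above $D'$.

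Let $p_1,\ldots,p_k$ be the first $k$ primes that are at least $k$, and set
$$F=F_{p_1}(q)\bullet\cdots\bullet F_{p_k}(q),\qquad \nu=q^k.$$
By (2) and Claim 2.3, $\ell(F)=O_k(q^{k/(k+1)})$.

For each $i$, use the identity certificate on the $i$-th factor and Claim 2.3 on the other factors. This gives a $d_i$-certificate for $F$, where $d_i=\prod_{j\ne i}p_j^{\,p_j-1}$, of size
$$O_k\big(q^{1+(k-1)/(k+1)}\big)=O_k\big(q^{2k/(k+1)}\big).$$
Since $\gcd(d_1,\ldots,d_k)=1$, some integer combination of the $d_i$ equals 1, with coefficients depending only on $k$. Hence $F$ has a 1-certificate of size $\rho=O_k(q^{2k/(k+1)})$. For sufficiently large $q$ we have $\ell(F)\le q$ and $2\rho^2\le q^4$, as required. ∎

### 2.3 Proof of Proposition 2.2

For independent, finitely supported random variables $Y$ and $W$ in an abelian group, write
$$\Delta(Y;W)=H(Y+W)-H(W)=I(Y;Y+W)\ge0.$$
This is the information about $Y$ that survives the addition of the noise $W$. The first item below is the submodularity of the entropy of sums [12, 16], and the others are simple variants.

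**Claim 2.5.** *For mutually independent variables:*

*(a) $\Delta(Y;W+W')\le\Delta(Y;W)$.*

*(b) $\Delta(Y;W)\le\Delta(Y+Y';W)\le\Delta(Y;W)+\Delta(Y';W)$.*

*(c) $\Delta(Y;W+W')\ge\Delta(Y;W)-\Delta(W';W)$.*

*(d) $\Delta(cY;W_1+\cdots+W_\rho)\le\sum_{a=1}^\rho\Delta(Y;W_a)$ for every integer $0\le c\le\rho$.*

*Proof.* Item (a) is the data processing inequality. Item (b) follows from (a) and the identity
$$\Delta(Y+Y';W)=\Delta(Y;W)+\Delta(Y';W+Y).$$
The same identity gives $\Delta(Y;W+W')=\Delta(Y+W';W)-\Delta(W';W)$, so (c) follows from (b).

For (d), first discard $W_{c+1},\ldots,W_\rho$ using (a). The variable $cY+W_1+\cdots+W_c$ is the sum of the observations $Y+W_a$ with $a\le c$. These are independent given $Y$, so together they carry at most $\sum_{a\le c}I(Y;Y+W_a)$ information about $Y$. ∎

We will use thinned versions of $h$. For $l\ge0$, *coefficients of level $l$* are independent variables $\xi_j\in\{0,\pm1\}$ with $\Pr[\xi_j=1]=\Pr[\xi_j=-1]=\rho^{-l}/2$. Define
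$$X(S)=\sum_{j\in S}\xi_jX_j,\qquad h_l(S)=\mathbb E_\xi\, H(X(S)),$$
so that $h_0=h$. Here and below, entropies refer only to the randomness of the $X_j$ and their copies. All other random choices are held fixed and then averaged by $\mathbb E$.

For disjoint sets $S,T$ put
$$h_l(S\mid T)=h_l(S\cup T)-h_l(T)=\mathbb E\,\Delta(X(S);X(T)).$$
By (a) and (b), this is non-decreasing in $S$ and non-increasing in $T$.

To compare consecutive levels, give each $j$ an independent uniform color in $[\rho]$, and let $X^a(S)$ be the part of $X(S)$ with color $a$. The coefficients of $X^a$ have level $l+1$. By (b) and then (a),
$$h_l(S\mid T)\le\sum_{a=1}^\rho\mathbb E\,\Delta(X^a(S);X^a(T))=\rho\,h_{l+1}(S\mid T). \tag{4}$$

The next claim is the only place where the certificate is used.

**Claim 2.6.** *Let $V_1,\ldots,V_\nu,O$ be disjoint subsets of $V$, and put*
$$P=\bigcup_uV_u,\qquad O_u=O\cup\bigcup_{w\ne u,\ w\not\sim u}V_w,$$
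*where adjacency is taken in $F$. Let $Q$ be a random subset of $V$ that contains each vertex with probability at most $\eta$. Then for every $l\ge0$,*
$$\sum_{u=1}^\nu\mathbb E\,h_l(Q\cap V_u\mid O_u)\le\rho^2\Big(\mathbb E\,h_{l+1}(Q\cap P\mid O)+\eta\nu\,h_{l+1}(P\mid O)\Big).$$

*Proof.* Choose coefficients of level $l$ and colors as above, independently of $Q$. Let $(C,D)$ be the certificate and let $B=CD$, so that $|B_{uw}|\le\rho$. Define
$$Y_u=X(Q\cap V_u),\qquad Z_a=X^a(O)+\sum_wD_{aw}Y_w,$$
and let $Y=(Y_u)_{u\in[\nu]}$ and $Z=(Z_a)_{a\in[\rho]}$. We bound $\mathbb E\,I(Y;Z)$ from both sides.

*Upper bound.* The $Z_a$ are independent given $Y$. Using both inequalities in (b),
$$I(Y;Z)\le\sum_a\Delta\Big(\sum_wD_{aw}Y_w;\,X^a(O)\Big)\le\sum_{a,b}\Delta\big(X^b(Q\cap P);X^a(O)\big).$$
The sets $P$ and $O$ are disjoint, so in each term on the right the coefficients are independent and of level $l+1$. Therefore
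$$\mathbb E\,I(Y;Z)\le\rho^2\,\mathbb E\,h_{l+1}(Q\cap P\mid O). \tag{5}$$

*Lower bound.* The $Y_u$ are independent, so $I(Y;Z)\ge\sum_uI(Y_u;Z)$. Fix $u$. Since $B_{uu}=1$, the tuple $Z$ determines
$$\sum_aC_{ua}Z_a=Y_u+J+\sum_aC_{ua}X^a(O),\qquad\text{where }J=\sum_{w\ne u}B_{uw}Y_w.$$
Put $\tau_a=C_{ua}$ if $C_{ua}\ne0$, and $\tau_a=1$ otherwise. Data processing and (a) give
$$I(Y_u;Z)\ge\Delta\Big(Y_u;\,J+\sum_a\tau_aX^a(O)\Big).$$
For each $a$, multiply the coefficients of color $a$ in $O$ by $\tau_a$. This preserves the joint distribution of the coefficients, the colors and $Q$. Hence
$$\mathbb E\,I(Y_u;Z)\ge\mathbb E\,\Delta(Y_u;J+X(O)).$$

Let $(\tilde X_j)$ be an independent copy of $(X_j)$, and form $\tilde X(S)$ and $\tilde X^a(S)$ with the same coefficients and colors as before. We may replace $X(O)$ by $\tilde X(O)$ in the last display. Now use (a) to enlarge $\tilde X(O)$ to $\tilde X(O_u)$, and then apply (c):
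$$\mathbb E\,I(Y_u;Z)\ge\mathbb E\,h_l(Q\cap V_u\mid O_u)-\mathbb E\,\Delta(J;\tilde X(O_u)). \tag{6}$$

*The error term.* Let $T=O_u\setminus O$. Since $B_{uw}=0$ for $w\sim u$,
$$J=\sum_{j\in Q\cap T}s_jc_j\xi_jX_j$$
for fixed signs $s_j$ and fixed integers $0\le c_j\le\rho$. Order $T$ arbitrarily, and let $T_j$ be the set of its elements that precede $j$. Applying (b), (d) and (a) in turn,
$$\Delta(J;\tilde X(O_u))\le\sum_{j\in Q\cap T}\ \sum_{a=1}^\rho\Delta\big(s_j\xi_jX_j;\,\tilde X^a(O\cup T_j)\big).$$
In each summand the noise has coefficients of level $l+1$. The coefficient $s_j\xi_j$ is symmetric, is independent of them, and is non-zero with probability $\rho\cdot\rho^{-(l+1)}$. The summand thus has expectation $\rho\,h_{l+1}(\{j\}\mid O\cup T_j)$, and it does not depend on $Q$. Summing over $a$ and telescoping over $j$,
$$\mathbb E\,\Delta(J;\tilde X(O_u))\le\eta\rho^2\,h_{l+1}(T\mid O)\le\eta\rho^2\,h_{l+1}(P\mid O).$$
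Substitute this in (6), sum over $u$, and compare with (5). ∎

We now turn to $F^{\bullet m}$. Its vertices are the words in $[\nu]^m$, and two words are adjacent if their letters at the first position where they differ are adjacent in $F$. A *cell of height $l$* is the set of words with a given prefix of length $m-l$. Let $\mathcal P_l$ be the family of these cells.

A word outside a cell $P$ is adjacent either to all of $P$ or to none of it. Let $O(P)$ be the set of words of the second kind. Then $O(\{i\})=U(i)$ and $O(V)=\emptyset$, and $P'\subseteq P$ implies $O(P)\subseteq O(P')$. If $V_1,\ldots,V_\nu$ are the cells of height $l$ in a cell $P$ of height $l+1$, and $O=O(P)$, then the set $O_u$ of Claim 2.6 is exactly $O(V_u)$.

Put $\theta=2\rho^2$ and
$$b_l=\theta^l\sum_{P\in\mathcal P_l}h_l(P\mid O(P)).$$
The quantity to be bounded is $b_0$. Choose $l^*\in\{0,\ldots,m\}$ that maximizes $b_l$, and set
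$$g=\min\{\lceil\log\nu\rceil,\ m-l^*\},\qquad\eta=\nu^{-g}.$$
In each cell of height $l^*+g$, pick a uniformly random cell of height $l^*$. Let $Q$ be the union of the chosen cells. It contains each vertex with probability $\eta$. Define
$$a_l=\frac{\theta^l}{\eta}\sum_{P\in\mathcal P_l}\mathbb E\,h_l(Q\cap P\mid O(P)).$$

Summing Claim 2.6 over the cells of height $l+1$ gives $a_l\le\frac12(a_{l+1}+\nu b_{l+1})$. By the choice of $l^*$,
$$a_{l+1}\ge2a_l-\nu b_{l^*}\qquad(0\le l<m). \tag{7}$$

To start this recursion, let $P'$ be the cell chosen in $P\in\mathcal P_{l^*+g}$. By (4) and monotonicity,
$$h_{l^*+g}(P'\mid O(P))\ge\rho^{-g}\,h_{l^*}(P'\mid O(P')).$$
Every cell of height $l^*$ is chosen with probability $\eta$, so
$$a_{l^*+g}\ge(\theta/\rho)^g\,b_{l^*}\ge2^g\,b_{l^*}.$$
If $l^*+g=m$, this already gives $a_m\ge b_{l^*}$. Otherwise $2^g\ge\nu$, and (7) shows by induction that $a_l\ge\nu b_{l^*}$ for all $l^*+g\le l\le m$. In both cases $a_m\ge b_0$.

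Finally, $X(Q)$ is the difference of two partial sums of the $X_j$, and each partial sum has entropy at most $H(\sum_jX_j)$. Hence
$$b_0\le a_m=\frac{\theta^m}{\eta}\,\mathbb E\,h_m(Q)\le2\nu^{\lceil\log\nu\rceil}\,\theta^m\,H\Big(\sum_{j\in V}X_j\Big).$$
This proves Proposition 2.2. ∎

## 3 Linear encoders with non-linear decoders

### 3.1 Proof of Proposition 1.3

Fix distinct primes $p,p'>1/\varepsilon$. Following the disjoint union construction of [15], let $G$ be the disjoint union of $F_p(\lfloor n/2\rfloor)$ and $F_{p'}(\lceil n/2\rceil)$.

The characteristic of any field $\mathbb F$ differs from one of the two primes, say $p$. The matrix $CD$ from Claim 2.3 then has a non-zero diagonal over $\mathbb F$. It therefore represents the complement of $F_p(\lfloor n/2\rfloor)$, with rank $O_p(n^{1/(p+1)})$. Minrank does not increase on passing to an induced subgraph, so (1) gives
$$\mathrm{minrk}_{\mathbb F}(G)=\Omega_p\big(n^{1-1/(p+1)}\big),$$
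which exceeds $n^{1-\varepsilon}$ for large $n$.

Let $A$ be block diagonal, with the two inclusion matrices as its blocks. It has at most $n^\varepsilon$ rows for large $n$. For binary $x$, the entries of $Ax$ over $\mathbb Z$ lie in $\{0,\ldots,n\}$. They are therefore determined by their images in any field of characteristic $0$ or greater than $n$. Each receiver recovers these integers, reduces them modulo its own prime, and decodes by Claim 2.3. ∎

### 3.2 Proof of Proposition 1.4

We use two known theorems.

- (Alon, Linial and Meshulam [3].) There is an absolute constant $c$ such that, for $K\ge cp\log(2d)$, every vector of $GF(p)^d$ is a subset sum of the multiset union of any $K$ bases.
- (Edmonds [8].) A finite family of vectors can be partitioned into $K$ linearly independent subfamilies if and only if every subfamily has size at most $K$ times its rank.

Let $v_1,\ldots,v_n$ be the columns of $A$. They are non-zero, since $A$ defines an index code. Set $K=\lceil cp\log(2n)\rceil$, and let $w_j=v_j\otimes g_j$, where the $g_j$ are vectors of length $K$ whose entries are distinct indeterminates.

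If the vectors $(v_j)_{j\in Z}$ can be partitioned into $K$ independent subfamilies, then $(w_j)_{j\in Z}$ is independent. To see this, substitute the $a$-th unit vector for $g_j$ on the $a$-th subfamily. Conversely, if $(v_j)_{j\in Z}$ has rank $d$, then $(w_j)_{j\in Z}$ has rank at most $Kd$. Thus $(w_j)_{j\in Z}$ is independent exactly when $(v_j)_{j\in Z}$ satisfies Edmonds' condition.

We claim that $w_i$ is not in the span of $(w_j)_{j\in U(i)}$. Otherwise there is a minimal dependent family $(w_j)_{j\in Z}$ with $i\in Z\subseteq U(i)\cup\{i\}$. Let $d\ge1$ be the rank of $(v_j)_{j\in Z}$. By minimality, Edmonds' condition fails only for $Z$ itself, so $|Z|>Kd$.

The family $(v_j)_{j\in Z\setminus\{i\}}$ then has at least $Kd$ members and splits into $K$ independent subfamilies. Each of these must be a basis of the span of $(v_j)_{j\in Z}$. By [3], $v_i=\sum_{j\in S}v_j$ for some $S\subseteq U(i)$. The indicator vectors of $\{i\}$ and $S$ now have the same codeword and the same side information for $R_i$, but they differ at $i$. This contradiction proves the claim.

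For each $i$, choose a basis among $(w_j)_{j\in U(i)}$, and a non-zero minor witnessing that it stays independent when $w_i$ is added. The product of these $n$ minors is a non-zero polynomial of degree at most $n^2$. It therefore has a non-zero value over any field $GF(p^e)$ with $p^e>n^2$, and we may take $e=O(\log n)$.

Substituting such values cannot increase any rank, so $w_i$ remains outside the span of $(w_j)_{j\in U(i)}$. Choose a linear functional $f_i$ that vanishes on this span and not on $w_i$. The matrix $(f_i(w_j))_{i,j}$ represents $G$ over $GF(p^e)$ and has rank at most $KL$. By (1),
$$\mathrm{minrk}_p(G)\le eKL=O(pL\log^2n).\qquad∎$$

## 4 Concluding remarks and open problems

- There are two separate gaps of $n^{1-o(1)}$, on different graphs. One lies between minrank and additive codes (Proposition 1.3), and the other between additive and general codes (Theorem 1.1).

- Our short code is a composition of linear maps over different prime fields, with the intermediate results rewritten in binary. For fixed $\varepsilon$ it has $O(\log n)$ layers. Can the same separation be obtained with a number of layers that depends only on $\varepsilon$?

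- For arbitrary maps $\varphi_j$, we used zero-error decoding to show that changing their signs preserves decodability. Does Theorem 1.2 extend from bit-linear encoders to all additive encoders?

- How small can $\ell(G)$ be when every additive code needs $n^{1-o(1)}$ bits? In particular, can it be polylogarithmic in $n$?
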